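# A SHORT PROOF OF THE PELL BOUND FOR THE EXTREME POINTS OF P-BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A p-box on a finite ordered space determines a polytope of probabilities, whose extreme points are needed in many computations. Montes and Destercke proved that, on a space with $n$ elements, the largest possible number of extreme points is the Pell number $\mathcal P_n$, and they identified the p-boxes attaining it by their focal sets. We give a short, self-contained proof of both statements. It works with distribution functions and eliminates their first value. What remains is one polytope of the same kind, counted twice, and one section of it, counted once. This gives the Pell recurrence as an inequality, and its equality case singles out the extremal p-boxes.

## 1. INTRODUCTION

When a probability is only partly known, it can be replaced by a convex set of probabilities, called a *credal set* [13]. On an ordered space, a convenient way to specify such a set is to bound the cumulative distribution function from below and from above. The two bounds form a *p-box* [5]. Lower and upper expectations are attained at extreme points of the credal set, so it is useful to know how many of these there can be.

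On a space with $n$ elements, the maximum is $n!$ for belief functions [2] and $2^{n-1}$ for possibility measures [7]. The case of p-boxes was settled by Montes and Destercke [8, Thm. 18]: the maximum is the Pell number $\mathcal P_n$, and it is attained exactly on what they call the Pell family. Their proof encodes the extreme points of a belief function by counting vectors and counts these vectors for the Pell family. It then transforms an arbitrary p-box into a member of that family by three kinds of modification of the focal sets, comparing the numbers of extreme points at each step.

The same polytopes have been studied from other directions. Montes and Miranda [9] treat maxitive p-boxes. Škulj [12] describes the extreme distribution functions of finite p-boxes and their normal cones, and Yang and Zentefis [14] describe the extreme points of intervals of monotone functions. In combinatorics, these credal sets appear as skew Pitman–Stanley polytopes [4, 11] and as special marked order polytopes [10]. We are not aware of a proof of the theorem of Montes and Destercke other than the original one.

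Two earlier inductions are close to the one used here. The first is [8, Prop. 16], which obtains the Pell recurrence for part of the Pell family by considering the mass given to the first element. The second is due to Bossinger, Telek and Tillmann-Morris [1, Prop. 3.1], who count the vertices of a particular polytope, the pellytope, by doubling a normal fan and inserting one ray. Both concern special polytopes for which the recurrence is exact. Our observation is that eliminating one coordinate gives the recurrence as an inequality for *every* finite p-box, with an explicit equality case. Different p-boxes on the same space then never have to be compared, and neither permutations nor counting vectors are needed.

Section 2 sets the notation and derives the focal sets of a p-box, which serve only to recognize the Pell family. Section 3 contains the proof, whose core is Propositions 3 and 8. Section 4 uses the same recursion to list the extreme points. No result of [8] is assumed.

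## 2. BELIEF FUNCTIONS AND P-BOXES

**2.1. Basic definitions.** Let $\mathcal X=\{x_1<\dots<x_n\}$, and write $[x_p,x_q]=\{x_p,\dots,x_q\}$. A *p-box* is a pair of non-decreasing functions $\underline F\le\overline F$ from $\mathcal X$ to $[0,1]$, both equal to $1$ at $x_n$. Its credal set $\mathcal M(\underline F,\overline F)$ consists of the probabilities $P$ whose distribution function $F_P$ satisfies $\underline F\le F_P\le\overline F$. By the extreme points of the p-box we mean those of this set.

For $d\ge0$, a *pair of bounds of length $d$* is a pair of non-decreasing vectors $a,b\in\mathbb R^d$ with $a\le b$ coordinatewise. It defines the polytope
$$C(a,b)=\{y\in\mathbb R^d \mid y_1\le\dots\le y_d,\ \ a_i\le y_i\le b_i\ \text{ for all } i\},$$
which is a single point when $d=0$. The bounds of a p-box are given by
$$d=n-1,\qquad a_i=\underline F(x_i),\qquad b_i=\overline F(x_i)\qquad(1\le i\le d).$$
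The map $P\mapsto(F_P(x_1),\dots,F_P(x_d))$ is an affine bijection from $\mathcal M(\underline F,\overline F)$ onto $C(a,b)$, so we may count the extreme points of $C(a,b)$.

We write $\operatorname{Ext}K$ for the set of extreme points of a polytope $K$. Recall that a point of a face of $K$ is extreme in $K$ if and only if it is extreme in that face. Also, a coordinatewise least or greatest point of $K$ is extreme. In particular, $a,b\in\operatorname{Ext}C(a,b)$.

**2.2. Focal sets.** Let $\operatorname{Bel}(A)=\min\{P(A)\mid P\in\mathcal M(\underline F,\overline F)\}$. By Möbius inversion, there is a unique function $m$ on the subsets of $\mathcal X$ with $\operatorname{Bel}(A)=\sum_{E\subseteq A}m(E)$ for all $A$. The sets $E$ with $m(E)>0$ are the *focal sets* of the p-box. Their description is well known [3, 6], and we include the usual quantile argument. For a p-box, put $a_0=b_0=0$ and $a_n=b_n=1$.

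**Lemma 1.** *The focal sets of a p-box are the intervals $[x_p,x_q]$ such that*
$$\max(a_{q-1},b_{p-1})<\min(a_q,b_p).\tag{1}$$

*Proof.* Let $\theta$ be uniform on $(0,1]$. For a distribution function $F$, the variable $F^{-1}(\theta)=\min\{x\mid F(x)\ge\theta\}$ has distribution function $F$. Put $\Gamma=[\overline F^{\,-1}(\theta),\underline F^{-1}(\theta)]$ and fix $A\subseteq\mathcal X$.

If $P\in\mathcal M(\underline F,\overline F)$, then $F_P^{-1}(\theta)\in\Gamma$, so $P(A)\ge\Pr(\Gamma\subseteq A)$. Now select the least point of $\Gamma\setminus A$, or the least point of $\Gamma$ if $\Gamma\subseteq A$. The law of the selected point belongs to $\mathcal M(\underline F,\overline F)$ and attains equality. Hence $\operatorname{Bel}(A)=\Pr(\Gamma\subseteq A)$, and so $m(E)=\Pr(\Gamma=E)$. Finally, $\Gamma=[x_p,x_q]$ exactly when $\theta\in(b_{p-1},b_p]\cap(a_{q-1},a_q]$. $\square$

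## 3. THE NUMBER OF EXTREME POINTS OF A P-BOX

The Pell numbers $0,1,2,5,12,29,\dots$ are defined by $\mathcal P_0=0$, $\mathcal P_1=1$ and $\mathcal P_n=2\mathcal P_{n-1}+\mathcal P_{n-2}$. We first find this recurrence in $C(a,b)$, then describe the Pell family through its bounds, and finally carry out the induction.

**3.1. Properties of the extreme points.** The following lemma is needed only for the equality case. Its "only if" part is contained in [12, Thm. 1].

**Lemma 2.** *Let $d\ge1$ and $t\le b_1$. Some extreme point of $C(a,b)$ has first coordinate $t$ if and only if $t$ is one of the numbers $a_j,b_j$.*

*Proof.* Suppose that $t$ is none of these numbers and that $y\in C(a,b)$ has $y_1=t$. All the coordinates equal to $t$ can be moved together, slightly up or down, without leaving $C(a,b)$. So $y$ is not extreme.

Conversely, if $t=b_j$, then $t=b_1$ and we take the extreme point $b$. If $t=a_j$, we take $(\max(a_i,t))_{i}$, which is the least point of the face $\{y_1=\dots=y_j\}$. $\square$

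For $d\ge2$, consider the polytope obtained by deleting the first coordinate, and one of its sections:
$$Q=C\big((a_2,\dots,a_d),(b_2,\dots,b_d)\big),\qquad S=\{z=(z_2,\dots,z_d)\in Q\mid z_2=b_1\}.$$
If $b_1<a_2$, then $S$ is empty. Otherwise, deleting the constant coordinate $z_2$ identifies $S$ with
$$R=C\big((\max(a_3,b_1),\dots,\max(a_d,b_1)),\,(b_3,\dots,b_d)\big).$$
The bounds of $Q$ have length $d-1$, and those of $R$ have length $d-2$.

**Proposition 3.** *For $d\ge 2$,*
$$\operatorname{Ext}C(a,b)=\{(a_1,z)\mid z\in\operatorname{Ext}Q\}\ \cup\ \{(\min(b_1,z_2),z)\mid z\in\operatorname{Ext}Q\cup\operatorname{Ext}S\}.\tag{2}$$
*Consequently,*
$$|\operatorname{Ext}C(a,b)|\le2\,|\operatorname{Ext}Q|+|\operatorname{Ext}S|,\tag{3}$$
*with equality if and only if*
$$a_1<\min(a_2,b_1)\quad\text{and}\quad b_1\notin\{a_2,\dots,a_d,b_2,\dots,b_d\}.\tag{4}$$

*Proof.* The constraints involving $y_1$ are $y_1\ge a_1$, $y_1\le y_2$ and $y_1\le b_1$. At an extreme point at least one of them is tight, since otherwise $y_1$ could be moved in both directions. So the extreme points of $C(a,b)$ are those of the three corresponding faces. Deleting $y_1$ maps these faces affinely and bijectively onto
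$$Q,\qquad Q^-=Q\cap\{z_2\le b_1\},\qquad Q^+=Q\cap\{z_2\ge b_1\},$$
respectively. On the last two faces, $y_1=\min(b_1,z_2)$.

A point of $Q\setminus S$ is extreme in its half $Q^\pm$ exactly when it is extreme in $Q$, because the two sets coincide near it. A point of $S$ is extreme in either half exactly when it is extreme in $S$, because $S$ is a face of both. As $S\cap\operatorname{Ext}Q\subseteq\operatorname{Ext}S$, we obtain
$$\operatorname{Ext}Q^-\cup\operatorname{Ext}Q^+=\operatorname{Ext}Q\cup\operatorname{Ext}S .$$
This proves (2), and hence (3).

Equality holds in (3) if and only if both unions in (2) are disjoint. The outer union is disjoint exactly when $a_1<\min(b_1,z_2)$ for all $z\in\operatorname{Ext}Q$. The least such $z_2$ is $a_2$, so this is the first condition in (4). The inner union is disjoint exactly when no extreme point of $Q$ has $z_2=b_1$. By Lemma 2 applied to $Q$ with $t=b_1\le b_2$, this is the second condition. $\square$

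**3.2. The Pell family of p-boxes.** We recall the family introduced in [8, Sec. 4.2], with shifted indices.

*Definition 4.* For $n\ge2$, a p-box belongs to the *Pell family* if its focal sets include:

- (F1) $\{x_1,x_2\}$ and $\{x_{n-1},x_n\}$;
- (F2) $[x_i,x_{i+2}]$ for $1\le i\le n-2$;
- (F3) either $[x_{i+1},x_{i+2}]$ or $[x_i,x_{i+3}]$, for each $1\le i\le n-3$.

For $n=1$, the only p-box is regarded as a member of the family.

*Definition 5.* A pair of bounds of length $d$ is *interlaced* if the $2d$ numbers $a_1,\dots,a_d,b_1,\dots,b_d$ are distinct and
$$a_{i+1}<b_i\quad(1\le i\le d-1),\qquad b_i<a_{i+3}\quad(1\le i\le d-3).\tag{5}$$

**Lemma 6.** *A p-box belongs to the Pell family if and only if its bounds are interlaced.*

*Proof.* For $n=1$ there is nothing to prove, and for $n=2$ both conditions say that $a_1<b_1$. Let $n\ge3$. By Lemma 1, (F1) and (F2) read
$$a_1<\min(a_2,b_1),\qquad\max(a_d,b_{d-1})<b_d,$$
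$$\max(a_{i+1},b_{i-1})<\min(a_{i+2},b_i)\qquad(1\le i\le d-1).$$
Split these into comparisons between two numbers. Those involving $b_0=0$ or $a_{d+1}=1$ follow from the first line. The others together say that $a$ and $b$ are strictly increasing and satisfy (5).

Assume that this is so. The only coincidences still possible among the $2d$ bounds are $b_i=a_{i+2}$, with $1\le i\le d-2$. For such $i$, condition (1) reduces to $b_i<a_{i+2}$ for the set $[x_{i+1},x_{i+2}]$, and to $a_{i+2}<b_i$ for the set $[x_i,x_{i+3}]$. Thus (F3) holds exactly when none of these coincidences occurs. $\square$

*Remark 7.* Definition 4 could equally be read as a complete list of the focal sets, apart from $\{x_1\}$ and $\{x_n\}$, which are optional. Indeed, we have just seen that the alternatives in (F3) exclude each other. A focal singleton $\{x_p\}$ with $1<p<n$ would require $b_{p-1}<a_p$, and a focal set $[x_p,x_q]$ with $q\ge p+4$ would require $a_{p+3}<b_p$. Both contradict (5). ♦

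**3.3. The maximal number of extreme points.** A single induction now gives the bound together with its equality case.

**Proposition 8.** *Every pair of bounds of length $d\ge0$ satisfies $|\operatorname{Ext}C(a,b)|\le\mathcal P_{d+1}$, with equality if and only if it is interlaced.*

*Proof.* For $d=0$ the polytope is a point, and for $d=1$ it is the interval $[a_1,b_1]$, so the claim holds. For $d\ge2$, inequality (3) and the induction hypothesis give
$$|\operatorname{Ext}C(a,b)|\le2\,|\operatorname{Ext}Q|+|\operatorname{Ext}S|\le2\mathcal P_d+\mathcal P_{d-1}=\mathcal P_{d+1}.$$
Since $\mathcal P_{d-1}>0$, equality holds throughout if and only if:

- (i) condition (4) holds;
- (ii) the bounds of $Q$ are interlaced;
- (iii) $a_2\le b_1$, and the bounds of $R$ are interlaced.

Suppose that $(a,b)$ is interlaced. Then (i), (ii) and $a_2\le b_1$ are immediate. As $b_1<a_4$ when $d\ge4$, the bounds of $R$ are the numbers $a_i,b_i$ with $i\ge3$, except that $a_3$ may be replaced by $b_1$. They are still distinct, and the inequalities (5) never involve the first lower bound. So (iii) holds.

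Conversely, assume (i)–(iii). Then $a_1<a_2<b_1$, and $b_1$ differs from the bounds of $Q$, which are distinct. Hence all $2d$ bounds are distinct. If $d\ge4$, then (iii) gives $\max(a_3,b_1)\ne\max(a_4,b_1)$, which forces $b_1<a_4$. The remaining inequalities in (5) are part of (ii). $\square$

**Theorem 9** (Montes and Destercke [8, Thm. 18]). *Let $\mathcal X$ be a totally ordered space with $n\ge1$ elements.*

1. *The largest number of extreme points of a p-box on $\mathcal X$ is $\mathcal P_n$.*
2. *A p-box on $\mathcal X$ has $\mathcal P_n$ extreme points if and only if it belongs to the Pell family.*

*Proof.* Proposition 8 with $d=n-1$ gives the upper bound and, together with Lemma 6, the second statement. The bound is attained because
$$\underline F(x_i)=\frac{2i}{2n+2},\qquad\overline F(x_i)=\frac{2i+3}{2n+2}\qquad(1\le i\le n-1)$$
defines a p-box with interlaced bounds. $\square$

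## 4. ENUMERATING THE EXTREME POINTS OF A P-BOX

Formula (2) is an identity for all bounds of length $d\ge2$, including those with ties. It therefore lists the extreme points of any finite p-box recursively, as an alternative to the tree construction of [8, Sec. 5]. One computes $\operatorname{Ext}Q$ and $\operatorname{Ext}S$, prepends the first coordinate, and discards repetitions.

*Example 10.* The p-box of [8, Ex. 20] has bounds $a=(0.2,0.2,0.3)$ and $b=(0.7,0.7,1)$. Here $Q$ is the pentagon with vertices
$$(0.2,0.3),\quad(0.2,1),\quad(0.3,0.3),\quad(0.7,0.7),\quad(0.7,1),$$
and $S$ is the edge joining the last two, so it contributes nothing new. Prepending $a_1=0.2$ gives five extreme points. Prepending $\min(0.7,z_2)$ repeats two of them and adds
$$(0.3,0.3,0.3),\quad(0.7,0.7,0.7),\quad(0.7,0.7,1).$$
These are the distribution functions of the eight extreme points found in [8]. The count is below $\mathcal P_4=12$ because both conditions in (4) fail: $a_1=a_2$ and $b_1=b_2$. ♦

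## 5. CONCLUSIONS

The Pell bound for p-boxes on finite ordered spaces comes from the constraint $a_1\le y_1\le\min(b_1,y_2)$ on the first value of a distribution function. Its two sides account for the term $2\mathcal P_{n-1}$, and the crease of the minimum at $y_2=b_1$ accounts for the term $\mathcal P_{n-2}$. Requiring that nothing be lost in this count leads to interlaced bounds, which are exactly the bounds of the Pell family. Extremality can therefore be checked by comparing values of $\underline F$ and $\overline F$, without computing any focal set.
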